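# The Complexity of Cournot and Gaifman Priors in Higher-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter, Lloyd, Ng and Uther proposed priors on the sentences of higher-order logic, without a description operator, that are Cournot and Gaifman and can therefore confirm universal hypotheses. They left open how far such priors can be approximated. We determine when a limit computable one exists, for every finite alphabet that has a closed term for an individual and for its effective extensions by individual constants and monadic predicates. The types of the constants decide between two cases. In the first, closed terms can name only boundedly many individuals, and a limit computable prior exists. In the second, an oracle computes a Cournot and Gaifman prior iff it enumerates a complete $\Sigma^1_1$ set, so no such prior is hyperarithmetical. The second case needs no arithmetic in the alphabet. Infinitely many individual constants suffice, and with these alone every hyperarithmetical Gaifman probability is certain that the universe is finite. For the alphabet with zero, successor and one monadic predicate, we also show that the worst-case number of instances needed to confirm a hypothesis outgrows every hyperarithmetical function of its length. Computing a prior together with a bound on this number takes exactly Kleene's $\mathcal O$.

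## 1 Introduction

**Motivation.** An agent that reasons inductively in an expressive logic needs a prior on sentences. Hutter, Lloyd, Ng and Uther [HLNU13] impose two conditions on it. The Gaifman condition ties the probability of a universal sentence to the probabilities of its instances. The Cournot condition gives positive probability to everything that the Gaifman condition does not exclude. They show that such priors exist and that they are exactly the priors that can confirm all universal hypotheses having a separating model. Their constructions are not effective, and they name approximation as the main remaining challenge.

When the language contains arithmetic, Gaifman probabilities that accept its axioms are not limit computable, or even arithmetical [GS82, SD13, MLS26]. This leaves open what it does take to compute a prior, and whether a more modest vocabulary avoids the difficulty.

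**Main aim.** We study the following question.

> Given an alphabet, how much computational power is necessary and sufficient to obtain a Cournot and Gaifman prior?

We consider effective alphabets that have a closed term of the type $\imath$ of individuals, and in which all but finitely many non-logical constants are individual constants or monadic predicates. Call a constant a *constructor* if its final result type is $\imath$. Theorem 20 is the following dichotomy.

- If there are finitely many constructors and $\imath$ occurs in none of their argument types, some Cournot and Gaifman prior is limit computable.
- Otherwise, an oracle computes such a prior iff it enumerates the complement of Kleene's $\mathcal O$.

In the first case the Gaifman condition forces the universe to be finite. So, for these alphabets, an approximable prior exists exactly when an infinite universe is excluded from the start.

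**Summary of key concepts.** Sections 2 and 3 reduce the question to the complexity of having a separating model (Theorem 6). Section 4 constructs interpretations with as few individual-valued functions as possible and settles the first case (Proposition 10).

The lower bound has two parts. Section 5 finds a sentence whose separating models have true arithmetic, even if the alphabet has no symbols for it. With finitely many constructors we use Church numerals (Proposition 12). With infinitely many individual constants we use cardinalities, after showing that finiteness becomes definable (Proposition 13). Section 6 shows that this sentence has rich separating models (Theorem 19). This is the harder part, because witnesses must be named at every type. Depending on the alphabet, we use the constructible universe, a permutation model, or a sequence of forcing extensions.

Section 7 draws the conclusions, and Section 8 treats the speed of confirmation. Section 9 returns to the examples of [HLNU13], and Section 10 discusses earlier work.

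## 2 Logic

We use the logic of [HLNU13]: Church's simple theory of types over the base types $o$ and $\imath$. Equality at each type is the only logical constant, and there is no description operator. An *interpretation* has non-empty domains $D_\alpha$, where $D_o=\{\mathsf T,\mathsf F\}$ and $D_{\alpha\to\beta}$ is some set of functions from $D_\alpha$ to $D_\beta$. Every term must have a denotation, and equality denotes identity. We often identify a term with its denotation.

**Definition 1 (kinds of types).** Every type has the form $\alpha_1\to\dots\to\alpha_n\to b$ with $b\in\{o,\imath\}$. The $\alpha_i$ are its *argument types*. It is a *predicate type* if $b=o$ and an *object type* if $b=\imath$. Its *order* is $0$ if $n=0$, and otherwise one more than the largest order of an $\alpha_i$.

A *constructor* is a constant of object type, a *name* is a constant of type $\imath$, and a *monadic predicate* is a constant of type $\imath\to o$.

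**Definition 2 (admissible and bounded alphabets).** An alphabet is *admissible* if it is computably presented, it has a closed term of type $\imath$, and all but finitely many of its non-logical constants are names or monadic predicates. It is *bounded* if it has finitely many constructors and $\imath$ occurs in none of their argument types. Otherwise it is *unbounded*.

All alphabets below are admissible. In particular, every type has a closed term.

**Definition 3 (separating and named interpretations).** An interpretation is *separating* if, whenever closed terms $r,s$ of the same function type have different denotations, so do $(r\,t)$ and $(s\,t)$ for some closed term $t$. It is *named* if every element of every domain is denoted by a closed term. We write $\mathit{Sep}$ for the set of sentences that have a separating model.

Without a closed term of type $\imath$ no interpretation is separating, as $\lambda x.\top$ and $\lambda x.\bot$ show. So that requirement in Definition 2 loses nothing.

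*Definable* means definable by a formula without parameters. We regard elements of predicate type as relations. If such an element is defined by $\varphi(P)$, it is denoted by the closed term $\lambda\bar x.\exists P.(\varphi(P)\wedge P\bar x)$.

We use three standard facts about the typed $\lambda$-calculus [Mit96].

- Every term is $\beta\eta$-equal to a *long normal form* $\lambda\bar x.h\,u_1\cdots u_r$, in which the body has base type, $h$ is a variable or constant, and the $u_i$ are long normal forms.
- Every closed term is $\beta\eta$-equal to an applicative combination of constants and typed combinators.
- Extend binary relations $\sim$ on the base domains by letting $f\sim g$ mean that $x\sim y$ implies $fx\sim gy$. Then related values for the constants and free variables of a term give related denotations. This is the *basic lemma of logical relations*.

**Proposition 4 (separating versus named).** Every named interpretation is separating. Every separating interpretation satisfies the same sentences as some named one.

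**Proof.** The first claim is immediate. Given a separating interpretation, let $D'_\alpha$ be the set of denotations of closed terms of type $\alpha$. These sets are non-empty, are closed under application, and contain the constants and combinators. By separation, an element of $D'_{\alpha\to\beta}$ is determined by its action on $D'_\alpha$. So they form, up to isomorphism, an interpretation in which every closed term keeps its denotation. ∎

## 3 Computing Probabilities on Sentences

**Definition 5 (Cournot and Gaifman prior).** A *probability* is a non-negative function $\mu$ on sentences that is $1$ on valid sentences and additive on logically incompatible ones. It is *Gaifman* if, for $x$ of any type,
$$\mu(\forall x.\varphi)=\inf\ \mu\big(\varphi(t_1)\wedge\dots\wedge\varphi(t_n)\big),$$
where the infimum is over finite sets of closed terms. It is *Cournot* if it is positive on $\mathit{Sep}$. An oracle $X$ *computes* $\mu$ if, given $\varphi$ and $n$, it computes a rational within $2^{-n}$ of $\mu(\varphi)$. We call $\mu$ *limit computable* if it is the pointwise limit of a computable sequence of rational-valued functions.

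Every probability is induced by a countably additive measure on interpretations. It is Gaifman iff that measure is concentrated on the separating interpretations [HLNU13, Proposition 31 and Corollary 34]. Hence sentences that are equivalent in all named interpretations have the same Gaifman probability.

**Theorem 6 (oracles for priors).** An oracle $X$ computes a Cournot and Gaifman prior iff $\mathit{Sep}$ is computably enumerable (c.e.) in $X$. If this holds for the halting set $\emptyset'$, some such prior is limit computable.

**Proof.** If $\mu$ is Cournot and Gaifman, then $\mathit{Sep}=\{\varphi:\mu(\varphi)>0\}$. This set is c.e. in any oracle that computes $\mu$.

Conversely, let $X$ enumerate $\mathit{Sep}$ as $\chi_1,\chi_2,\dots$. Starting from $\sigma=\chi_i$, we strengthen $\sigma$ within $\mathit{Sep}$ by alternating two steps.

1. For the next sentence $\varphi$, wait until $\sigma\wedge\varphi$ or $\sigma\wedge\neg\varphi$ is enumerated, and replace $\sigma$ by it.
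2. For the next pair $r,s$ of closed terms of the same function type, wait until $\sigma\wedge(r\ne s\to r\,t\neq s\,t)$ is enumerated for some closed $t$, and replace $\sigma$ by it.

Each wait ends, since $\sigma$ has a separating model. By compactness the sentences obtained have a common model $J_i$. Step 2 makes it separating, and step 1 makes its theory computable from $X$ uniformly in $i$. So
$$\mu(\varphi)=\sum\{2^{-i}:J_i\models\varphi\}$$
is Cournot, Gaifman and computable from $X$. If $X=\emptyset'$, the limit lemma gives convergent computable guesses for $J_i\models\varphi$. Summing the first $n$ terms with the stage $n$ guesses converges to $\mu(\varphi)$. ∎

The set $\mathit{Sep}$ is always $\Sigma^1_1$. Indeed, $\varphi\in\mathit{Sep}$ iff $\varphi$ belongs to a complete consistent set of sentences that contains some $r\,t\ne s\,t$ whenever it contains $r\neq s$ at a function type.

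## 4 Least Frames

Without descriptions, few individual-valued functions are denoted by terms. A separating interpretation therefore needs small domains at object types, although it may have many relations.

Fix a non-empty set $U$ of individuals. An *operation* is a function into $U$ each of whose arguments has type $\imath$, $\imath\to\imath$, $\imath\to o$, or a type in which $\imath$ does not occur. It is defined on all set-theoretic objects of those types. Let $C$ be a set of operations. The elements of $U$ count as operations without arguments and are always included in $C$.

**Definition 7 (least frame).** Put $D_\imath=U$. For a predicate type $\alpha$, let $D_\alpha$ consist of all relations on the domains of its argument types.

A *context* $\Gamma$ is a finite list of types, and $D_\Gamma$ is the product of their domains. A *map of type* $\gamma_1\to\dots\to\gamma_r\to b$ *on* $\Gamma$ is a function $D_{\Gamma,\gamma_1,\dots,\gamma_r}\to D_b$. By currying we also regard it as a function on $D_\Gamma$. All functions into $D_o$ are *good*. The good functions into $U$ are generated by the following rule.

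> $(*)$ Let $h$ be an operation in $C$ or a coordinate of $\Gamma$ of object type. If $u_1,\dots,u_r$ are good maps on $\Gamma$ whose types are the argument types of $h$, then $\bar x\mapsto h(u_1(\bar x))\cdots(u_r(\bar x))$ is good. When $h$ is a coordinate, the $u_i$ are required to take values in the domains of their types.

For an object type $\alpha$, let $D_\alpha$ be the set of good maps of type $\alpha$ on the empty context.

This is a recursion on order. For a context whose types have order at most $n$, the rule refers only to domains of order at most $n$ and to the fixed finite domains of types without $\imath$.

**Proposition 8 (properties of the least frame).** The following are provable in ZF, also with atoms.

1. The least frame, with the operations restricted to it and arbitrary values for constants of predicate type, is an interpretation.
2. Every element of an object type $\alpha$ is denoted by a term built from members of $C$ and parameters of predicate type. Each argument type of these parameters has lower order than $\alpha$ or does not contain $\imath$.

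**Proof.** By induction on derivations, goodness is preserved by permuting coordinates and adding dummy ones. We claim that it is preserved by substitution. That is, if $u(\bar x,y)$ is good, $y$ has type $\beta$, and $v(\bar x)$ is good with values in $D_\beta$, then $u(\bar x,v(\bar x))$ is good.

Only functions $u$ into $U$ need an argument. We use induction on the order of $\beta$ and, within that, on the derivation of $u=h\,u_1\cdots u_r$. By the inner induction, substituting $v$ in $u_i$ gives a good map $u_i'$, whose values are among those of $u_i$. If $h$ is not $y$, apply $(*)$. If $h$ is $y$, the result is $v(\bar x)(u_1'(\bar x))\cdots(u_r'(\bar x))$. This comes from the uncurried $v$ by $r$ substitutions at types of lower order than $\beta$. The claim follows.

Substituting elements of the domains for all coordinates shows that every good map takes its values in the domain of its type. In particular, the elements of $D_{\alpha\to\beta}$ map $D_\alpha$ into $D_\beta$. Good maps are closed under abstraction by definition, and under application by the claim. Coordinates are good by $(*)$ and induction on their order, and then so are the operations in $C$. Equality is a relation. Thus every term denotes a good map on the context of its free variables, which proves Part 1.

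Part 2 follows by induction on derivations. A map of predicate type on $\Gamma$ is written as one parameter applied to the coordinates of $\Gamma$. ∎

**Proposition 9 (criterion for separation).** Suppose that an interpretation satisfies Part 2 of Proposition 8 and that every member of $C$ is denoted by a closed term. If every non-empty definable subset of a domain has a definable element, the interpretation is separating.

**Proof.** It suffices to find a closed term in each non-empty definable $Y\subseteq D_\alpha$, since we can take $Y=\{x:r\,x\ne s\,x\}$. For predicate types this follows from the hypothesis. For an object type, write some member of $Y$ as $t(P_1,\dots,P_m)$ with parameters $P_i$ of predicate type. The condition $t(\bar P)\in Y$ is definable. So the $P_i$ can be replaced one at a time by definable relations, and hence by closed terms. ∎

**Proposition 10 (bounded alphabets).** If the alphabet is bounded, then $\mathit{Sep}\le_T\emptyset'$. If moreover every constructor is a name, then $\mathit{Sep}$ is decidable.

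**Proof.** Any relation on finitely many elements denoted by closed terms can be written down using equality. By induction, the types without $\imath$ therefore have full finite domains, all of whose elements are denoted by closed terms. So each constructor is a finite table of fixed size. A closed long normal form of type $\imath$ has a constructor at its head. Hence in a named interpretation these tables cover $D_\imath$, and there are finitely many possibilities for $D_\imath$ and the tables.

By induction on order, a named interpretation has the least frame for its tables. Its domains are finite, so those of predicate type are full. A long normal form of object type gives a derivation by $(*)$, and every good element is present by Proposition 8.2. Conversely, the same induction shows that the least frame for covering tables is named, whatever the values of the predicate constants.

Given the relevant domains of lower order, goodness of a finite table is a c.e. property. So $\emptyset'$ computes each domain. It can then test a sentence against all choices of the constructors and of the predicate constants occurring in it.

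Now let every constructor be a name. Padovani [Pad96] proved the following for the $\lambda$-calculus with one base type and finitely many constants, all of that type. For each type, one can compute a finite set of closed terms that represents every class of observational equivalence. Here two terms are equivalent if they give the same constant on all closed arguments.

For a term $t$ of object type, let $t^-$ result from erasing all binders and arguments of predicate type. Erasure preserves $\beta$-equality, and closed terms of type $\imath$ reduce to names. So closed terms with observationally equivalent erasures agree on all closed arguments, and hence are equal in every named interpretation. Every long normal form of the erased type lifts back by inserting dummy binders and arguments $\lambda\bar x.\bot$. Lifting Padovani's representatives gives a computable finite list of terms that exhausts $D_\alpha$, so no oracle is needed. ∎

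## 5 Natural Numbers in Separating Interpretations

**Definition 11 (number system).** A *number system* is a type $\nu$ with closed terms $z:\nu$ and $s:\nu\to\nu$. Its *numerals* are $\underline k=s^k z$. The formula $\mathit{Num}(n)$ says that $n$ belongs to every set that contains $z$ and is closed under $s$. The sentence $\mathit{PA}$ says that, on $\mathit{Num}$, the function $s$ is injective and omits $z$. A model of $\mathit{PA}$ is an *$\omega$-model* if $\mathit{Num}$ consists of the numerals.

In a model of $\mathit{PA}$, addition and multiplication are definable relations on $\mathit{Num}$ by Dedekind's argument. Letting set variables range over the subsets of $\mathit{Num}$ in $D_{\nu\to o}$ gives a model of second-order arithmetic with full comprehension. We put statements in quotation marks to indicate their translations into the logic.

**Finitely many constructors.** Here we use the Church numerals:
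$$\nu=(\imath\to\imath)\to\imath\to\imath,\qquad z=\lambda f.\lambda x.x,\qquad s=\lambda n.\lambda f.\lambda x.f(n\,f\,x).$$
A *section* of a constructor $c:\alpha_1\to\dots\to\alpha_r\to\imath$ is a tuple of elements $R_i\in D_{\imath\to\alpha_i}$ such that $c\,(R_1x)\cdots(R_rx)=x$ for all $x$.

**Proposition 12 (Church numerals).** In a named interpretation in which no constructor has a section, $\mathit{Num}$ consists of the numerals.

**Proof.** Let $n\in\mathit{Num}$ and $\mathit{id}=\lambda x.x$. Induction on $\mathit{Num}$ gives $n\,\mathit{id}=\mathit{id}$. A closed long normal form for $n$ has the shape $\lambda f.\lambda x.f^k u$, where $u$ is either $x$ or $c\,u_1\cdots u_r$ for a constructor $c$. In the second case the terms $\lambda x.u_i\{f/\mathit{id}\}$ would form a section of $c$. So $n=\underline k$. ∎

**Infinitely many names.** Fix a name $c_0$. There are finitely many non-logical constants other than names and monadic predicates. Let $\mathit{Triv}$ say that each of them equals $\lambda\bar x.c_0$ or $\lambda\bar x.\bot$, according to its type.

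**Proposition 13 (orderable sets are finite).** In a named model of $\mathit{Triv}$, a set $X\in D_{\imath\to o}$ has a linear order in $D_{\imath\to\imath\to o}$ iff it is finite.

**Proof.** A finite linear order can be written down using equality. For the converse, note that by $\mathit{Triv}$ every element is denoted by a closed term whose non-logical constants are names and monadic predicates.

Fix individuals $a,b$. Let $\sim$ be the logical relation that is the identity on $D_o$ and the transposition of $a$ and $b$ on $D_\imath$. At each type it is symmetric and definable from $a,b$. We show by induction on the order of $\alpha$ that it is the graph of a permutation of $D_\alpha$. Since this holds at the argument types, each $f\in D_\alpha$ has at most one partner. It remains to find one.

If $\alpha$ is a predicate type, take $\lambda\bar y.\exists\bar x.(\bar x\sim\bar y\wedge f\bar x)$. This uses the induction hypothesis only at the argument types.

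If $\alpha$ is an object type, take a closed long normal form for $f$ as above. Its only constructors are names, so each outermost subterm of predicate type is an argument of a bound variable. Replace each such subterm $u$ by $P\bar y$, where $\bar y$ lists the variables in scope and $P$ is a parameter with value $\lambda\bar y.u$. The argument types of $P$ have lower order than $\alpha$, so $P$ has a partner by the preceding paragraph. The names also have partners. The basic lemma of logical relations now gives a partner for $f$. This completes the induction, and shows that every equality constant is related to itself.

Suppose that $R$ linearly orders an infinite set $X$. A closed term for $R$ mentions finitely many names and monadic predicates. Choose distinct $a,b\in X$ that are not denoted by these names and agree on these predicates. Every constant in the term is then related to itself, so $R\sim R$. Hence $R\,a\,b=R\,b\,a$, a contradiction. ∎

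For these alphabets we use the Frege–Russell numerals:
$$\nu=(\imath\to o)\to o,\qquad z=\{\emptyset\},\qquad s\,n=\{X:X\setminus\{x\}\in n\text{ for some }x\in X\}.$$
Thus $\underline k$ denotes the class of $k$-element sets.

**Proposition 14 (Frege–Russell numerals).** A named model of $\mathit{Triv}$ satisfies $\mathit{PA}$ iff $D_\imath$ is infinite. In that case it is an $\omega$-model.

**Proof.** If $D_\imath$ is finite, all large numerals are empty and $\mathit{PA}$ fails. If it is infinite, the numerals are distinct. By Proposition 13 they are exactly the classes
$$\{Y:\text{some relation is a bijection between }Y\text{ and }X\}$$
with $X$ linearly orderable. So the set of numerals is definable. It contains $z$ and is closed under $s$, and hence equals $\mathit{Num}$. ∎

**Definition 15 (the sentence $\theta$).** If the alphabet has finitely many constructors, $\theta$ says that $\mathit{PA}$ holds for the Church numerals and that no constructor has a section. Otherwise the alphabet has infinitely many names, and $\theta$ is $\mathit{Triv}\wedge\mathit{PA}$ for the Frege–Russell numerals.

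In both cases every named model of $\theta$ is an $\omega$-model.

## 6 Existence of Separating Models

The most delicate alphabet consists of a single constant $e:(\imath\to o)\to\imath$. In a named model of $\theta$, every individual has a definable preimage under $e$, but there is no uniform way to choose these preimages. We first prepare a model of set theory for this case.

A "model of ZF(C)" below means a model of a sufficiently large finite fragment. Countable transitive models of such fragments exist by reflection. Each model in the next proof is an inner model of a set-generic extension of one ground model, so a single fragment suffices.

**Proposition 16 (definability without choice).** There are countable transitive models $N_0\subseteq N_1\subseteq\cdots$ of ZF, and a sequence $A=(A_n)_{n\in\omega}\in N_0$ of disjoint non-empty sets of infinite subsets of $\omega$, with the following properties.

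1. No $N_k$ contains a choice function for $A$.
2. $N_k$ and $N_{k+1}$ have the same subsets of $(V_{\omega+4k}^{N_k})^{<\omega}$. Hence, for each $m$, the sets $V_{\omega+m}^{N_k}$ have an eventual value $V^*_m$.
3. Every element of $V^*_m$ is definable from $A$ in some $(V^*_{m'},\in)$.

We use Easton's theorem and lemma [Jec03, 15.18 and 15.19] in the following form. Suppose that GCH holds from the infinite cardinal $\kappa$ upward. Let $F$ be a non-decreasing cardinal-valued function on a set of regular cardinals above $\kappa$, with $\operatorname{cf}F(\lambda)>\lambda$. Then the Easton product for $F$ preserves cardinals and forces $2^\lambda=F(\lambda)$. It adds no subsets of $\kappa$, even when forced over a Cohen extension of the ground model.

**Proof.** Let $M$ be a countable transitive model of ZFC and $V=L$. List its ordinals as $\gamma_0=0,\gamma_1,\dots$. Let $(x_i)_{i\in\omega}$ be a generic sequence of Cohen subsets of $\omega$ over $M$. Put
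$$A_n=\{x_{\langle n,j\rangle}:j\in\omega\},\qquad G_k=(x_i)_{i\ge k}.$$

*Construction.* We build generic extensions $M=W_0\subseteq W_1\subseteq\cdots$. Writing $\kappa_k=\beth_{4k}^{W_k}$, we maintain the following conditions.

- $W_k=M[B_k]$ for some $B_k\subseteq\kappa_k$, and $\gamma_k<\kappa_k$.
- $W_k$ contains $x_i$ for $i<k$, and $G_k$ is Cohen generic over $W_k$.

Given $W_k$, code $B_k$, $x_k$ and $\gamma_k$ by one set $Z_k\subseteq\kappa_k$, using Gödel pairing. Then $W_k[x_k]$ satisfies $V=L[Z_k]$, and so GCH from $\kappa_k$ upward. In this model let $\lambda_\xi=\kappa_k^{+(\xi+1)}$ for $\xi<\kappa_k$. Choose a non-decreasing $F$ on the $\lambda_\xi$, with successor cardinals as values, such that $F(\lambda_0)$ exceeds $\gamma_{k+1}$ and all the $\lambda_\xi$, and
$$F(\lambda_{\xi+1})>F(\lambda_\xi)\iff\xi\in Z_k.\tag{1}$$
Let $Q\in W_k[x_k]$ be the Easton product for $F$. Take $H$ generic for $Q$ over $W_k[G_k]$, and put $W_{k+1}=W_k[x_k][H]$.

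By the product lemma, $G_{k+1}$ is generic over $W_{k+1}$. In $W_{k+1}$ we have
$$\beth_{4k+1}=\lambda_0,\qquad\beth_{4k+2}=F(\lambda_0),\qquad\beth_{4k+3}\ge\sup F,\qquad\beth_{4k+4}\ge|Q|.$$
So $Z_k$ and $H$ are coded by some $B_{k+1}\subseteq\kappa_{k+1}$, and the conditions are maintained.

Let $X_k$ be the transitive closure of $\{B_k,A\}$, and let $N_k=L(X_k)$ as computed in $W_k[G_k]$. Then
$$W_k[x_k]\subseteq N_k\subseteq W_k[G_k],\qquad N_k\subseteq N_{k+1}\subseteq N_k[H].$$

*Part 1.* A choice function $f\in N_k$ would be definable in $W_k[G_k]$ from $A$, elements of $W_k$, and finitely many $x_i$. Choose $n$ such that no index $\langle n,j\rangle$ is below $k$ or is the index of one of these $x_i$. Some condition $p$ forces $f(n)=x_{\langle n,j\rangle}$ for some $j$. Swap this coordinate with a different coordinate $\langle n,j'\rangle$ that $p$ does not mention. The swap fixes the forcing names of all the parameters. So $p$ and its image are compatible but force different values of $f(n)$, a contradiction.

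*Part 2.* Let $Y=(V_{\omega+4k}^{N_k})^{<\omega}$, and let $y\subseteq Y$ belong to $N_{k+1}$. Then $y=\tau^H$ for a $Q$-name $\tau\in N_k$. In $W_k[G_k]$ the set $Y$ has size at most $\kappa_k$, so $y\in W_k[G_k]$ by Easton's lemma. Hence some $q\in H$ forces $\tau=\check y$ over that model. Forcing of atomic formulas is absolute, so
$$y=\{x\in Y:q\Vdash\check x\in\tau\}\in N_k.$$

*Part 3.* Let $E_m$ be the collection of sets whose transitive closure is contained in a surjective image of $V_{\omega+m}$. In ZF such sets are coded by well-founded extensional relations on subsets of $V_{\omega+m+1}$. This interprets $(E_m,\in)$, together with the inclusion of $V_{\omega+m}$ in it, in some $V_{\omega+m'}$. So $E_m^{N_k}$ also has an eventual value $E_m^*$.

Call a set *locally definable* if it is definable from $A$ in some $E_m^*$. It is then so definable for all large $m$. It suffices to show that every element of every $N_k$ is locally definable.

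The models $W_\ell$ and $W_\ell[G_\ell]$ have the same cardinals and the same continuum function, and $N_\ell$ lies between them. Thus, for an infinite cardinal $\lambda$, the largest cardinal that injects into $\mathcal P(\lambda)$ in $N_\ell$ is $(2^\lambda)^{W_\ell}$. For $\lambda<\kappa_{k+1}$ this value is the same for all $\ell>k$. It is computed correctly in $E_m^*$ for large $m$, because $\kappa_{k+1}$ injects into $V_{\omega+4k+4}$ in $N_{k+1}$.

Applying this operation $4k$ times to $\omega$ defines $\kappa_k$, and then (1) defines $Z_k$. So every $B_k$, every $x_k$ and every ordinal of $M$ is locally definable. Hence so are $X_k$ and all its elements.

Finally, any $y\in N_k$ is definable in some $L_\gamma(X_k)$, with $\gamma$ infinite, from $X_k$, elements of $X_k$, and ordinals. This level is a surjective image of $(\gamma\cup X_k)^{<\omega}$. For large $m$ it belongs to $E_m^*$, as does the sequence of earlier levels, and it is definable there from $\gamma$ and $X_k$. So $y$ is locally definable. ∎

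**Definition 17 (four basic interpretations).** Each of the following is a least frame, formed inside an ambient model of set theory.

| | Individuals | Non-logical constants | Ambient model |
|---|---|---|---|
| $I_1$ | $\omega$ | $0$ and the successor $S$ | $L$ |
| $I_2$ | $\omega$ | $e_2:(\imath\to\imath)\to\imath$ | $L$ |
| $I_3$ | $\omega$ | $e_3:(\imath\to o)\to\imath$ | $N_k$, in the limit |
| $I_4$ | the atoms | a name for each atom | the basic Fraenkel model over $L$ |

Here $e_2(f)=n+1$ if $f$ is constant with value $n$, and $e_2(f)=0$ otherwise. Also
$$e_3(X)=\begin{cases}2n&\text{if }X\in A_n,\\ 2\min X+1&\text{if }X\text{ is finite and non-empty},\\ 1&\text{otherwise.}\end{cases}$$
The basic Fraenkel model [Jec73, Chapter 4] has a countably infinite set of atoms. It consists of the sets that hereditarily have a finite *support*, that is, are fixed by all permutations fixing some finite set of atoms. We form it inside $L$, so that its pure sets are those of $L$.

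For $I_3$, each domain is the eventual value of the corresponding domain computed in $N_k$. This value exists by induction on order. Only finitely many types occur in the contexts used to generate a given $D_\alpha$. Once their domains have settled inside some $V^*_m$, Proposition 16.2 makes the relations on all their finite products settle simultaneously, and with them the good maps. Every term involves finitely many types, so both parts of Proposition 8 pass to the limit.

In each of the four interpretations, the sequence of numerals belongs to the ambient model, and all relations of the ambient model are present. So $\mathit{Num}$ consists of the numerals.

**Proposition 18 (properties of the basic interpretations).** All four interpretations are separating. In $I_1$, $I_2$ and $I_3$, no constructor has a section.

**Proof.** We apply Proposition 9.

*Step 1: iterated power sets.* Let $P_0=\omega$ in the first three cases. In $I_4$, let $P_0$ be the set of Frege–Russell numerals. Let $P_{k+1}$ consist of the subsets of $P_k$ present in the interpretation.

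The order on $P_0$ is definable. In $I_2$ we have $0=e_2(\lambda x.x)$ and $Sx=e_2(\lambda y.x)$. In $I_3$ we have $x\le y$ iff $e_3\{x,y\}=e_3\{x\}$. So arithmetic, pairing functions on the $P_k$, and injections $P_k\to P_{k+1}$ are definable. Through Ackermann's coding of $V_\omega$, the $P_k$ interpret the pure structures $(V_{\omega+m},\in)$ of the ambient model.

Every non-empty definable subset of $P_k$ has a definable element. In $I_3$, the sequence $A$ is definable from $e_3$, so all elements of $P_k$ are definable by Proposition 16.3. In the other cases, take the $<_L$-least element. This order is definable by Gödel's condensation lemma: $x<_Ly$ iff $x$ precedes $y$ in some level of $L$ coded by a well-founded relation on $P_k$.

Every individual is denoted by a closed term. For $I_3$, this holds because $e_3$ is onto and all elements of $P_1$ are definable. In the other cases it is clear.

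*Step 2: all types in $I_1,I_2,I_3$.* Define injections $j$ from each domain into some $P_k$. On $D_\imath$ take the identity, on $D_o$ take the values $0$ and $1$, and for functions put
$$j(f)=\{\langle j(x),j(fx)\rangle:x\in D_\alpha\}.$$
These injections are definable, so Step 1 gives a definable element in every non-empty definable set.

*Step 3: all types in $I_4$.* A *list* is a finite injective sequence of atoms, represented as a relation between $P_0$ and $D_\imath$. For a list $\bar a$ we define codes $j(\bar a,x)$ in a $P_k$ that depends only on the type of $x$. Truth values have codes $0$ and $1$. An atom has code $i\ge1$ if it is the $i$th entry of $\bar a$, and code $0$ if it is not an entry. For functions put
$$j(\bar a,f)=\{\langle|\bar b|,\ j(\bar b,x),\ j(\bar b,fx)\rangle:\ \bar b\text{ extends }\bar a,\ x\in D_\alpha\}.$$
Permutations $\pi$ of the atoms act on the frame and fix each $P_k$ pointwise. The definition uses no names, so $j(\pi\bar a,\pi x)=j(\bar a,x)$.

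We claim that if $\bar a$ supports $x$ and $j(\bar a,x)=j(\bar a,y)$, then $x=y$. This is clear at base types. Suppose that $\bar a$ supports $f$ and $j(\bar a,f)=j(\bar a,g)$. Given $x$, extend $\bar a$ to a list $\bar b$ that supports $x$ and $gx$. By the equality of codes, there are an element $x'$ and an extension $\bar b'$ of $\bar a$ with $|\bar b'|=|\bar b|$ such that
$$j(\bar b',x')=j(\bar b,x),\qquad j(\bar b',fx')=j(\bar b,gx).$$
Let $\pi$ map $\bar b'$ to $\bar b$. It fixes $\bar a$, and hence $f$. By the induction hypothesis the first equation gives $\pi x'=x$, and the second then gives $fx=gx$. This proves the claim.

Given a non-empty definable set $Y$, choose a list $\bar a$ that supports one of its members. The list is definable using names. Consider the set of codes $p$ such that exactly one $x\in Y$ has $j(\bar a,x)=p$. It is definable, and it is non-empty by the claim. By Step 1 it has a definable element, which defines an element of $Y$.

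*Step 4: sections.* The constructors of $I_1$ are not onto. A section of $e_3$ would give a choice function for $A$ in some $N_k$.

A section of $e_2$ would be a good function $R$ on the context $(\imath,\imath)$ with $R(x,0)=x-1$ for $x\ge1$. On contexts $(\imath,\dots,\imath)$, a good function into $\omega$ is a constant, a coordinate, or of the form $e_2(\lambda y.u(\bar x,y))$. The last has value $0$ or $u(\bar x,0)+1$. By induction, for each good $u$ there is a $K$ such that $u(x,0,\dots,0)$ is always at most $K$ or at least $x$. This excludes $R$. ∎

**Theorem 19 (rich separating models).** If the alphabet is unbounded, $\theta$ has a separating model that satisfies "$T$ has an infinite path" for every ill-founded computable tree $T\subseteq\omega^{<\omega}$.

**Proof.** We interpret the given alphabet in one of the four frames so that closed terms denote exactly the same elements as before. This preserves separation.

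If there are infinitely many names, use $I_4$. Let the names enumerate the atoms, let the monadic predicates be empty, and interpret the other constants as $\mathit{Triv}$ prescribes.

Otherwise we select one constructor $c$ and one of its argument types $\alpha_j=\beta_1\to\dots\to\beta_r\to b$. All other constructors are interpreted as $\lambda\bar z.0$, and all non-logical predicate constants as empty. Dots and $\bar d$ below stand for arbitrary closed terms of the right types. There are three cases.

*(a) We can choose $\alpha_j$ to be a predicate type that contains $\imath$.* Say $\imath$ occurs in $\beta_i$. There is a purely logical term for an injection $\mathit{in}:\imath\to\beta_i$. For an object type take $\lambda x.\lambda\bar w.x$. For a predicate type take $\lambda x.\lambda\bar w.(w_l=\mathit{in}'x)$, with $\mathit{in}'$ obtained recursively. Put
$$\mathit{up}\,X=\lambda\bar y.\exists x.(Xx\wedge y_i=\mathit{in}\,x),\qquad \mathit{down}\,Z=\lambda x.\exists\bar y.(Z\bar y\wedge y_i=\mathit{in}\,x).$$
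Use $I_3$ and let $e=e_3$.

*(b) We can choose $\alpha_j$ to be an object type with an object argument type $\beta_i$.* Put
$$\mathit{up}\,f=\lambda\bar y.f(y_i\bar d),\qquad \mathit{down}\,Z=\lambda x.Z\cdots(\lambda\bar w.x)\cdots,$$
with $\lambda\bar w.x$ in position $i$. Use $I_2$ and let $e=e_2$.

In both cases $\mathit{down}\circ\mathit{up}$ is the identity. Interpret $c$ as $\lambda\bar z.e(\mathit{down}\,z_j)$. Then $e=\lambda f.c\cdots(\mathit{up}\,f)\cdots$ is denoted by a closed term of the given alphabet. A section of $c$ would give a section of $e$, so there is none.

*(c) Neither choice is possible.* Take a shortest long normal form of type $\imath$ all of whose free variables have predicate types. Its head is a constructor $c'$. An argument $\lambda\bar y.u$ of object type would bind only predicate variables, because (b) fails, and $u$ would be a shorter such term. So $c'$ has no object arguments. Since the alphabet is unbounded and (a) fails, another constructor $c$ has an object argument type $\alpha_j$. Use $I_1$ and interpret $c$ as $\lambda\bar z.S(z_j\bar d)$. Then $0=c'\bar d$ and $S=\lambda x.c\cdots(\lambda\bar y.x)\cdots$. No constructor is onto.

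In all cases the numerals are distinct. For the Church numerals, apply them to $S$ or to $x\mapsto e_3\{x\}=2x+1$, and then to $0$. So $\theta$ holds. Well-foundedness is absolute for transitive models of ZF. Hence every ill-founded computable tree has a path in the ambient model, and this path is coded by a subset of $\mathit{Num}$. ∎

## 7 Complexity of Priors

We use the following classical facts [Sac90, Sim09]. Kleene's $\mathcal O$ and the set of indices of well-founded primitive recursive trees are both $\Pi^1_1$-complete, and so are not hyperarithmetical. For every hyperarithmetical set, there is one formula that defines it in all $\omega$-models of full second-order arithmetic.

**Theorem 20 (dichotomy).** Let the alphabet be admissible.

1. If it is bounded, there is a limit computable Cournot and Gaifman prior. There is a computable one if, in addition, every constructor is a name.
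2. If it is unbounded, $\mathit{Sep}$ is $\Sigma^1_1$-complete. An oracle $X$ computes a Cournot and Gaifman prior iff the complement of $\mathcal O$ is c.e. in $X$.
3. In the unbounded case, every such oracle has $X'\ge_T\mathcal O$ and so is not hyperarithmetical. Some such oracle has $X'\equiv_T\mathcal O$.

**Proof.** Part 1 follows from Proposition 10 and Theorem 6.

For Part 2, consider the sentence $\theta\wedge{}$"$T$ has an infinite path" for a primitive recursive tree $T$. If $T$ is ill-founded, the sentence is in $\mathit{Sep}$ by Theorem 19. If the sentence is in $\mathit{Sep}$, it has a named model. That is an $\omega$-model, so the path it contains really is a path through $T$. Thus $\mathit{Sep}$ is $\Sigma^1_1$-complete, and Theorem 6 applies.

For Part 3, every set c.e. in $X$ is computable from $X'$. To attain the bound, use $\mathcal O$ to build a function $X$ with range $\mathit{Sep}$ by finite extensions. At stage $e$, ask whether some finite extension with values in $\mathit{Sep}$ makes the $e$th oracle machine halt on input $e$. This is a $\Sigma^1_1$ question. Take such an extension if there is one, and then append the $e$th member of $\mathit{Sep}$. The answers determine $X'$, so $X'\le_T\mathcal O$. ∎

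Dropping the Cournot condition and tolerating a fixed error does not restore approximability.

**Corollary 21 (no coarse approximation).** Let the alphabet be unbounded, and let $\mu$ be Gaifman with $\mu(\theta)>0$. Every rational-valued function $q$ with $\sup_\varphi|q(\varphi)-\mu(\varphi)|<\mu(\theta)/2$ computes all hyperarithmetical sets. In particular, $q$ is not hyperarithmetical.

**Proof.** Let $\eta$ define the hyperarithmetical set $Y$ in all $\omega$-models. Then $\mu(\theta\wedge\eta(\underline n))$ is $\mu(\theta)$ for $n\in Y$ and $0$ otherwise. A fixed rational threshold on $q$ separates the two cases. ∎

**Corollary 22 (approximable agents believe in a finite universe).** Let the non-logical constants be infinitely many names and any number of monadic predicates, and let $\mu$ be Gaifman.

1. The sentence saying that the individuals can be linearly ordered with no last element has probability $0$.
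2. If $\mu$ is hyperarithmetical, in particular if it is limit computable, then
$$\lim_{k\to\infty}\mu(\text{there are at most }k\text{ individuals})=1.$$

**Proof.** Here $\mathit{Triv}$ is vacuous, so Part 1 follows from Proposition 13. In Part 2, Corollary 21 gives $\mu(\theta)=0$. By Propositions 4 and 14, almost every interpretation then has finitely many individuals. Countable additivity gives the limit. ∎

## 8 Rates of Confirmation

In this section the non-logical constants are $0:\imath$, $S:\imath\to\imath$ and $B:\imath\to o$, as in [HLNU13, Example 46]. We use the number system $(\imath,0,S)$. Every closed term of type $\imath$ reduces to a numeral, so named models of $\mathit{PA}$ are $\omega$-models. Fix a rational confidence level $0<\varepsilon<1$.

**Definition 23 (confirmation bound).** A *confirmation bound* for $\mu$ is a function $g$ from formulas $\varphi(x)$, with one free variable of type $\imath$, to natural numbers such that
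$$\mu\big(\forall x.\varphi\ \big|\ \varphi(\underline0)\wedge\dots\wedge\varphi(\underline{g(\varphi)})\big)\ge\varepsilon\qquad\text{whenever }\forall x.\varphi\in\mathit{Sep}.$$

Every Cournot and Gaifman prior has a confirmation bound, since these conditional probabilities tend to $1$ with the number of instances [HLNU13, Theorem 27]. We write $|\varphi|$ for the length of $\varphi$ as a string over a fixed finite set of symbols.

**Theorem 24 (cost of confirmation).** Let $\mu$ be Cournot and Gaifman, and let $g$ be a confirmation bound for it.

1. The function $G(k)=\max\{g(\varphi):|\varphi|\le k\}$ eventually exceeds every hyperarithmetical function.
2. $\mathcal O$ is c.e. in $g$.

Moreover, an oracle computes some Cournot and Gaifman prior together with a confirmation bound for it iff it computes $\mathcal O$.

**Proof.** Fix an integer $J>1/\varepsilon$. For $j<J$, let $\rho_j$ say that $B$ holds of $\underline j$ and nothing else. These sentences are incompatible given $\mathit{PA}$. Each holds in a separating expansion of $I_1$.

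Let $\chi$ be a sentence that implies $\mathit{PA}$, with $\chi\wedge\rho_j\in\mathit{Sep}$ for all $j<J$. Suppose that $\chi\to\exists x.\psi(x)$ holds in all named interpretations. Put $\varphi_j(x)=\chi\wedge(\rho_j\vee\neg\psi(x))$. We claim that
$$\chi\wedge\psi(\underline n)\in\mathit{Sep}\quad\text{for some }n\le\max_{j<J}g(\varphi_j).\tag{2}$$
In named interpretations, $\forall x.\varphi_j$ is equivalent to $\chi\wedge\rho_j$. If (2) fails, each instance of $\varphi_j$ up to $g(\varphi_j)$ is equivalent in them to $\chi$. Then $\mu(\rho_j\mid\chi)\ge\varepsilon$ for all $j<J$, which is impossible.

*Part 1.* Given a hyperarithmetical $f$, let $h(k)=1+\max\{f(i):i\le(k+1)^2\}$. Apply (2) with $\chi=\mathit{PA}$ and with $\psi(x)$ expressing $h(\underline k)=x$ in all $\omega$-models. The formulas $\varphi_j$ have length $O(k)$, so $G(k^2)\ge h(k)$ for large $k$. For $k^2\le i<(k+1)^2$ this gives $G(i)>f(i)$.

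*Part 2.* Let $T$ be a primitive recursive tree and $\sigma$ a finite sequence. Take
$$\chi=\mathit{PA}\wedge\text{“}T\text{ has an infinite path through }\sigma\text{”},$$
and let $\psi(x)$ say that $T$ has an infinite path through $\sigma^\frown x$. Put $b(\sigma)=\max_{j<J}g(\varphi_j)$.

If $\sigma$ lies on an infinite path, the expansions of $I_1$ satisfy $\chi$. By (2), some $\sigma^\frown n$ with $n\le b(\sigma)$ then lies on an infinite path too. So, by König's lemma, $T$ is well-founded iff the finitely branching tree
$$\{\sigma\in T:\sigma(i)\le b(\sigma{\restriction}i)\text{ for all }i<|\sigma|\}$$
is finite. This condition is c.e. in $g$, uniformly in $T$.

*The last assertion.* An oracle that computes $\mu$ and $g$ enumerates both $\mathcal O$ and its complement, by Part 2 and Theorem 20. So it computes $\mathcal O$. Conversely, $\mathcal O$ decides $\mathit{Sep}$ and computes a prior. For $\forall x.\varphi\in\mathit{Sep}$ it can search for an $n$ at which the conditional probability exceeds $\varepsilon$. For other $\varphi$ it returns $0$. ∎

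## 9 User Manual

**The Monty Hall problem.** The formalization in [HLNU13] has three names and several predicates, one of them of higher order. This alphabet is bounded and its constructors are names. So it has a computable Cournot and Gaifman prior on all higher-order sentences.

**Black ravens.** If ravens are indexed by numerals, Theorem 24 applies. Learning in the limit then comes with no hyperarithmetical bound that covers all hypotheses, however the prior is chosen.

One might instead give each raven its own name and use a predicate for each colour. For first-order sentences this works: every satisfiable monadic sentence has a finite model, and a computable mixture of finite models in which every element has a name is a suitable prior. For higher-order sentences, Theorem 20 shows that the same alphabet is as hard as arithmetic. By Corollary 22, a limit computable Gaifman agent using it must be certain that there are only finitely many ravens.

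**Approximations.** The scheme outlined in [HLNU13, Section 8] relies on a calculus, possibly asymptotic, for deciding whether a sentence has a separating model. For bounded alphabets, Proposition 10 supplies one that is correct in the limit. For unbounded alphabets none is correct in the limit on all sentences, even with a hyperarithmetical oracle.

## 10 Discussion

**Earlier lower bounds.** Gaifman and Snir [GS82] work over the standard model of first-order arithmetic, where every probability computes arithmetical truth. Sawin and Demski [SD13] showed that Gaifman induction conflicts with computable approximation even under weak coherence assumptions. Mercier, Lopez-Wild and Spiegel [MLS26] show that the Gaifman condition over Peano arithmetic already excludes arithmetical definability. The approximable priors of [Dem12, GBC+16] give up that condition. For first-order arithmetic with a free predicate, satisfiability over the standard numbers is classically $\Sigma^1_1$-complete, even with addition alone [Hal91].

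All these lower bounds assume an arithmetical vocabulary. Theorem 20 removes that assumption, locates the boundary among admissible alphabets, and identifies the oracles exactly in the unbounded case. Its proof must also meet the Gaifman condition at every type, which is the purpose of Section 6.

**Methods.** Andrews [And72] constructed Henkin models in which descriptions or choice fail, using permutation methods for the latter. The symmetry arguments above are in the tradition of Fraenkel and Cohen [Jec73]. Coding sets into the continuum function goes back to McAloon [McA71], and it is used to build pointwise definable models of ZFC in [HLR13]. Proposition 16 adapts it to finite types while preserving a failure of choice. The induction in Proposition 8 is a semantic form of the familiar hereditary substitution argument. Oracles that enumerate all $\Sigma^1_1$ sets, and their use in finding paths, are studied in [CFT23]. The finite extension argument in Theorem 20.3 is an instance of jump inversion for enumerations [CDS00].

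**Scope.** The results concern the logic without a description operator. We have not classified alphabets with infinitely many constants of types other than $\imath$ and $\imath\to o$. For bounded alphabets with constructors other than names, such as a constant of type $o\to\imath$, we prove limit computability and leave computability open.

**Conclusion.** For admissible alphabets, Cournot and Gaifman priors can be computed in the limit exactly when the Gaifman condition confines them to finite universes. An approximable theory that allows an infinite universe over such an alphabet must weaken its requirements. Over names and monadic predicates, it is the Gaifman condition itself that must be weakened.
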